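# Dynamic robust stabilization of fractional-order linear systems: Asymptotically exact LMIs and the sharp controller order

Claude

*Autonomous unpublished manuscript*

**Abstract: This paper determines how many controller states are needed to approach the best robustness of a commensurate fractional-order linear system of order $0<\alpha<2$. Robustness is measured by the $H_\infty$ norm, or equivalently by the radius of one complex full uncertainty block, which may enter the state matrices nonlinearly. For every stabilizable and detectable multivariable plant, singular or not, LMIs of size $O(\log^2(1/\varepsilon))$ give the optimal norm within $\varepsilon$ and yield an $\varepsilon$-optimal controller of order $O(\log^2(1/\varepsilon))$, with plant-dependent constants. For single-loop plants satisfying explicit nondegeneracy conditions, the least order is asymptotically $\frac{\alpha}{2\pi^2(2-\alpha)}\log^2(1/\varepsilon)$, whatever the plant. Such plants exist for every $\alpha\ne1$, even with two pseudo-states, and also under full pseudo-state measurement. The classical fact that controllers of the plant's order suffice therefore holds only for $\alpha=1$.**

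**Keywords: Fractional-order system, dynamic output feedback, controller order, robust stabilization, linear matrix inequality (LMI), rational approximation.**

## 1. Introduction

A commensurate fractional-order linear system is stable when its eigenvalues avoid a sector (Matignon, 1996). The LMI forms of this criterion (Farges et al., 2010; Sabatier et al., 2010) have produced many robust designs. Xing and Lu (2009) treated uncertain parameters that enter nonlinearly, as an uncertain inertia does. Badri and Sojoodi (2018) and Badri, Sojoodi and Zavvari (2019) sought dynamic output feedback of a prescribed order, expecting controller states to improve the design.

The last paper is our starting point. Its conditions are only sufficient. Moreover, its Lyapunov matrix is block diagonal, so the leading block of its inequality already certifies the static gain $D_C$. It therefore leaves two questions open. What is the best robustness that dynamic feedback can deliver? How many controller states does it take?

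For $\alpha=1$ and one complex uncertainty block, the answers are classical. One system of LMIs is exact, and controllers of the plant's order suffice (Gahinet and Apkarian, 1994). If the state is measured, a static gain suffices (Khargonekar et al., 1988).

For $\alpha\neq1$, sufficient LMI conditions for $H_\infty$ synthesis were given by Farges et al. (2013), Fadiga et al. (2013) and Ibrir (2020). Padula and Visioli (2011) solved a scalar model-matching problem by interpolation. It is also established practice to replace the plant by an integer-order approximation (Rodriguez, 1990; Handbook chapter, 2019). We know of no earlier result that gives the order needed to approach the optimum.

This paper proves the following.

1. For every stabilizable and detectable plant, an explicit sequence of LMIs converges root-exponentially to the optimal $H_\infty$ norm, and order $O(\log^2(1/\varepsilon))$ suffices for accuracy $\varepsilon$ (Theorem 1). No rank condition is needed. This matters because the model of Badri et al. (2019) has noise-free measurements and is singular.
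2. For nondegenerate single-loop plants, the least order is asymptotically $c_\alpha\log^2(1/\varepsilon)$, with $c_\alpha=\alpha/(2\pi^2(2-\alpha))$ (Theorem 2).
3. Both classical order bounds fail for every $\alpha\ne1$ (Corollary 1).

Exactness refers to complex perturbations. For real or polytopic subsets of the uncertainty ball, our conditions are only sufficient.

The proofs borrow from rational approximation near branch points. Root-exponential rates go back to Newman (1964) and Gonchar (1967), whose use of Blaschke products underlies our lower bound. The quadrature method is that of Stenger (1993). Sharp rates for powers are due to Stahl (2003), and on sectors to Herremans et al. (2023) and Xiang et al. (2026). These results approximate a given function, whereas a near-optimal controller need not be uniformly close to any prescribed one.

Section 2 formulates the problem and collects known tools. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

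**Notations**: Put $\beta=1/\alpha$, $h=\alpha\pi/2$ and $\lambda=s^\alpha$. Let $S_\theta=\{\lambda\neq0:|\arg\lambda|<\theta\}$ and $S=S_h$. Closures are taken in the Riemann sphere. The ring $\mathcal R$ consists of the real rational functions of $\lambda$ with no poles in $\bar S$, and $\deg$ is the McMillan degree. The variable $\zeta=(s-1)/(s+1)$ identifies $S$ with the unit disc. Functions in $\mathcal R$ are Hölder continuous in $\zeta$ with exponent $a=\min(1,\alpha)$. The norm of a function is its supremum norm on $S$. Positive constants $C,c$ may depend on the plant and on parameters declared fixed, but never on $\varepsilon$ or $N$.

## 2. Preliminaries and problem formulation

Let $D^\alpha$ be the Caputo derivative. A matrix is called stable if it has no eigenvalue in $\bar S$. Following Badri et al. (2019), consider

$$\sum_{i=0}^{k}(A_i+\Delta_i)D^{i\alpha}q=u,\qquad y=C_2x,\qquad x=\operatorname{col}(q,\dots,D^{(k-1)\alpha}q),\tag{1}$$

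where $A_k$ is nonsingular. We take $[\Delta_0\ \cdots\ \Delta_k]=E\,\Xi F$, with $E,F$ known and real, and $\Xi$ complex with $\|\Xi\|\le\rho$. The state matrices contain $(A_k+\Delta_k)^{-1}$, so they are nonlinear in $\Xi$.

Set $z=F\operatorname{col}(q,\dots,D^{k\alpha}q)$ and $w=-\Xi z$. Then (1) reads $\sum A_iD^{i\alpha}q=u+Ew$, which is a special case of the real plant

$$D^\alpha x=Ax+B_1w+B_2u,\quad z=C_1x+D_{11}w+D_{12}u,\quad y=C_2x+D_{21}w,\tag{2}$$

with $x\in\mathbb R^n$. We assume only that (2) is stabilizable and detectable: $A+B_2K_1$ and $A+K_2C_2$ are stable for some $K_1,K_2$. A controller $K$ of order $n_c$ has the form

$$D^\alpha x_C=A_Cx_C+B_Cy,\qquad u=C_Cx_C+D_Cy,\qquad x_C\in\mathbb R^{n_c}.\tag{3}$$

For a stabilizing $K$, let $T_K(\lambda)$ be the map from $w$ to $z$. Define

$$\gamma(K)=\|T_K\|,\qquad\gamma_*=\inf_K\gamma(K),\qquad n_c(\varepsilon)=\min\{\text{order of }K:\gamma(K)\le\gamma_*+\varepsilon\}.$$

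**Lemma 1** (small gain): A controller stabilizes (1), with $A_k+\Delta_k$ nonsingular, for all $\|\Xi\|\le\rho$ if and only if it stabilizes the nominal plant and $\rho\gamma(K)<1$. Hence the optimal radius is $1/\gamma_*$.

**Proof**: The matrix $A_k+\Delta_k$ is nonsingular exactly when $\det(I+\Xi T_K(\infty))\ne0$. The perturbed characteristic polynomial is then a nonzero constant times the nominal one times $\det(I+\Xi T_K(\lambda))$. Some admissible $\Xi$ makes this determinant vanish at a given $\lambda\in\bar S$ exactly when $\rho\|T_K(\lambda)\|\ge1$. ■

**Lemma 2** (Youla parametrization; Vidyasagar, 1985): The ring $\mathcal R$ is a principal ideal domain. There are matrices $T_1,T_2,T_3$ over $\mathcal R$, given by the observer-based controller with gains $K_1,K_2$, such that the closed-loop maps are exactly $T_1+T_2QT_3$ with $Q$ over $\mathcal R$. The parameter $Q$ is realized by a controller of order at most $n+\deg Q$.

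**Lemma 3** (Gahinet and Apkarian, 1994): Let (2) be stabilizable and detectable with $\alpha=1$. Let the columns of $N_1$ and $N_2$ be bases of $\ker[B_2^T\ D_{12}^T]$ and $\ker[C_2\ D_{21}]$, and put $\mathcal N_i=\operatorname{diag}(N_i,I)$. Some stabilizing controller achieves norm less than $\gamma$ if and only if there are symmetric $P_1,P_2$ with

$$\begin{aligned}
&\mathcal N_1^T\begin{bmatrix}AP_1+P_1A^T&P_1C_1^T&B_1\\ *&-\gamma I&D_{11}\\ *&*&-\gamma I\end{bmatrix}\mathcal N_1<0,\\
&\mathcal N_2^T\begin{bmatrix}A^TP_2+P_2A&P_2B_1&C_1^T\\ *&-\gamma I&D_{11}^T\\ *&*&-\gamma I\end{bmatrix}\mathcal N_2<0,\qquad
\begin{bmatrix}P_1&I\\I&P_2\end{bmatrix}\ge0,
\end{aligned}\tag{4}$$

where $*$ denotes a symmetric block. Any solution yields such a controller of order at most $n$.

**Lemma 4** (Davis et al., 1982): Let $U$ be injective and $V$ surjective. If the set $\{X:\|Y+UXV\|\le\gamma\}$ is nonempty, it has the form $\{X^c+R_1ZR_2:\|Z\|\le1\}$. In particular, with $X$ it contains $X^c+t(X-X^c)$ for all complex $|t|\le1$.

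**Lemma 5** (Banks et al., 2021): For $A\in\mathbb C^{n\times n}$ and $0<\delta<1$, there is a diagonalizable $A'$ with $\|A'-A\|\le\delta\|A\|$ whose eigenvector condition number is at most $4n^{3/2}(1+1/\delta)$.

**Lemma 6** (Stenger, 1993): If $G$ is analytic and exponentially decaying on the strip $|\operatorname{Im}x|\le\omega$, then for $\nu>0$

$$\Big\|\int_{\mathbb R}G-\frac1\nu\sum_{j\in\mathbb Z}G(j/\nu)\Big\|\le\frac{\int_{\mathbb R}(\|G(x+i\omega)\|+\|G(x-i\omega)\|)\,dx}{e^{2\pi\omega\nu}-1}.$$

The next lemma is a standard consequence.

**Lemma 7**: Fix $0<\theta_0<\theta_1<\pi$ and $0<a'\le1$. Let $G$ be analytic in $S_{\theta_1}$, and suppose that there

$$\|G(\lambda)\|\le M,\qquad\|G(\lambda)-G(0)\|\le M|\lambda|^{a'},\qquad\|G(\lambda)-G(\infty)\|\le M|\lambda|^{-a'}.$$

Put $G_0=(G(0)+\lambda G(\infty))/(1+\lambda)$, $G^\circ=G-G_0$ and $t_{j\pm}=\exp(j/\sqrt N\pm i(\theta_0+\theta_1)/2)$. Then

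$$G_N=G_0+\frac1{2\pi i\sqrt N}\sum_{|j|\le N}\left[\frac{t_{j-}G^\circ(t_{j-})}{t_{j-}-\lambda}-\frac{t_{j+}G^\circ(t_{j+})}{t_{j+}-\lambda}\right]\tag{5}$$

satisfies $\|G-G_N\|\le CMe^{-c_0\sqrt N}$ on $\bar S_{\theta_0}$, where $c_0=\min\{a',\pi(\theta_1-\theta_0)/2\}$. It has at most $4N+3$ poles, all simple and outside $\bar S_{\theta_0}$, and it is real if $G$ is.

**Proof**: We have $\|G^\circ(t)\|\le CM\min(|t|,1/|t|)^{a'}$. Write Cauchy's formula for $G^\circ$ on the rays $\arg t=\pm(\theta_0+\theta_1)/2$, in the variable $\log|t|$. The kernel $t/(t-\lambda)$ is uniformly bounded on a strip of half-width $(\theta_1-\theta_0)/4$. Apply Lemma 6 with $\nu=\sqrt N$. The terms with $|j|>N$ contribute at most $CMe^{-a'\sqrt N}$. ■

## 3. Main results

### 3.1. Asymptotically exact LMIs for every plant

Fix $\theta_1\in(\pi/2,\pi)$ so that $\alpha\theta_1<\pi$ and the $T_i$ have no poles in $\bar S_{\alpha\theta_1}$. Apply (5) in the variable $s$ to $T_i(s^\alpha)$, with $\theta_0=\pi/2$ and $a'=a$. Call the results $\hat T_i(s)$, and put $\sigma=e^{-c_0\sqrt N/3}$. Then $\|\hat T_i-T_i\|\le C\sigma^3$.

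Form the stable integer-order plant

$$\hat z=\begin{bmatrix}\hat T_1&0\\0&0\end{bmatrix}\hat w+\begin{bmatrix}\hat T_2\\ \sigma I\end{bmatrix}\hat u,\qquad\hat y=\begin{bmatrix}\hat T_3&\sigma I\end{bmatrix}\hat w.\tag{6}$$

It has a Hurwitz realization of order $\hat n=O(N)$. Let $\hat\gamma_N$ be the infimum of the $\gamma$ for which the LMIs (4), written for this realization, are feasible.

**Theorem 1**: Let $0<\alpha<2$, and let (2) be stabilizable and detectable. There are $C,c>0$ such that, for all $N\ge1$:

- (a) $|\hat\gamma_N-\gamma_*|\le Ce^{-c\sqrt N}$;
- (b) any solution of the LMIs at level $\gamma$ yields a stabilizing controller (3) of order at most $CN$ with $\gamma(K)\le\gamma+C(1+\gamma)e^{-c\sqrt N}$.

Consequently, $n_c(\varepsilon)\le C\log^2(1/\varepsilon)$ for $0<\varepsilon\le1/2$.

The proof rests on two lemmas. In a singular problem, near-optimal parameters $Q$ may be unbounded as $\varepsilon\to0$. The first lemma shows that polynomial growth is enough.

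**Lemma 8**: There are $C,\nu>0$ such that, for every $0<\varepsilon<1$, some real stable rational function $\hat Q(s)$ satisfies

$$\|T_1+T_2\hat QT_3\|\le\gamma_*+C\varepsilon,\qquad\|\hat Q\|\le C\varepsilon^{-\nu}.$$

**Proof**: It suffices to treat small $\varepsilon$ and to find a parameter in the complex disc algebra $\mathcal A$. We may then average it with its conjugate reflection and approximate it by a real polynomial in $\zeta$. We may assume $T_2,T_3\ne0$.

Take Smith forms of $T_2$ and $T_3$ over $\mathcal R$, and absorb their one-sided invertible factors adjacent to $Q$ into $Q$. The maps become

$$T_1+UXV,\qquad X_{il}=d_{il}Q_{il},$$

where $U$ is left invertible over $\mathcal R$, $V$ is right invertible, and $0\ne d_{il}\in\mathcal R$. Let $\zeta_j$ be the zeros of $\prod d_{il}$ on the unit circle, and let $\Theta$ be the finite Blaschke product formed with its interior zeros.

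The possible values of $T_1+UXV$ at $\zeta_j$ form an affine space, whose least norm is attained and is at most $\gamma_*$. After shifting $Q$ by a fixed interpolating polynomial in $\zeta$, we may therefore assume $\|T_1(\zeta_j)\|\le\gamma_*$ for all $j$.

Choose $Q^1$ over $\mathcal A$ whose matrix $X^1$ satisfies $\|T_1+UX^1V\|\le\gamma_*+\varepsilon$. The invertibility of $U$ and $V$ gives $\|X^1\|\le C$. Put $\varrho=\varepsilon^{1/a}$ and $p_j=1-\bar\zeta_j\zeta$. By Hölder continuity, for a suitable $C_0$ the set

$$\mathcal C_j=\{X:\|T_1(\zeta_j)+U(\zeta_j)XV(\zeta_j)\|\le\gamma_*+C_0\varepsilon\}$$

contains $0$ and all values $X^1(\zeta)$ with $|p_j|\le\varrho$. These sets are uniformly bounded. Let $X_j^c$ be the center of $\mathcal C_j$ from Lemma 4.

For $l=1,2,3$, put $\tau_l=\varepsilon^{2l-1}\varrho$ and $\phi_{jl}=p_j/(p_j+\tau_l)$. Since $\operatorname{Re}p_j\ge0$,

$$|\phi_{jl}|\le\min(1,|p_j|/\tau_l),\qquad|1-\phi_{jl}|\le\min(1,\tau_l/|p_j|).$$

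For a large fixed integer $\mu$, put $\phi=\prod_j\phi_{j3}^{\mu}$ and

$$X=\phi\Big[X^1\prod_j\phi_{j1}+\sum_j\frac{\Theta}{\Theta(\zeta_j)}(\phi_{j2}-\phi_{j1})X_j^c\Big].$$

If $|p_j|\ge\varrho$ for every $j$, then $X=X^1+O(\varepsilon)$. Otherwise $|p_j|<\varrho$ for exactly one $j$, and up to $O(\varepsilon)$ the matrix $X$ equals

$$\begin{cases}X_j^c+\phi_{j1}(X^1-X_j^c),&|p_j|\ge\varepsilon^2\varrho,\\ X_j^c+(1-\phi_{j2})(0-X_j^c),&\varepsilon^4\varrho\le|p_j|\le\varepsilon^2\varrho,\\ 0,&|p_j|\le\varepsilon^4\varrho.\end{cases}$$

Each of these lies in $\mathcal C_j$ by Lemma 4. Hence $\|T_1+UXV\|\le\gamma_*+C\varepsilon$.

For large $\mu$ we have $\phi\Theta/d_{il}\in\mathcal A$, and so $Q_{il}=X_{il}/d_{il}\in\mathcal A$. On the circle, $|d_{il}|\ge c\prod_j|p_j|^\mu$. Thus $|Q_{il}|\le C|\phi/d_{il}|\le C\prod_j\tau_3^{-\mu}$, which is a fixed power of $1/\varepsilon$. ■

The second lemma returns from $s$ to $\lambda$. Substituting a rational approximation of $\lambda^\beta$ would multiply the degrees. Here they only add.

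**Lemma 9**: Let $\hat Q(s)$ be real and stable, with degree at most $\hat n$ ($\hat n\ge1$) and $\|\hat Q\|\le M$. For $0<\delta\le1/2$ there is $Q$ over $\mathcal R$ with

$$\deg Q\le2\hat n+C\log^2(\hat n/\delta),\qquad\|T_1+T_2QT_3\|\le\|T_1+T_2\hat QT_3\|+C(1+M)\delta^a.$$

**Proof**: Regard $\hat Q$ as a function of $\zeta$, and put $r=1-\delta$. By the Hölder continuity of the $T_i$, it suffices to approximate $\hat Q(r\zeta)/M$ within $C\delta$.

By the discrete-time bounded real lemma, $\hat Q/M=\mathsf D+\zeta\mathsf C(I-\zeta\mathsf A)^{-1}\mathsf B$ with a contractive system matrix. Replace $\mathsf A$ by the matrix $\mathsf A'$ of Lemma 5, with $\delta^3$ in place of $\delta$. Then $\|r\mathsf A'\|\le1-\delta/2$, and the resolvent identity shows that $\hat Q(r\zeta)/M$ changes by at most $2\delta$.

Diagonalizing $\mathsf A'$ and returning to $s$ gives

$$R_0+\sum_{j=1}^{\hat n}\frac{R_j}{s-p_j},\qquad\operatorname{Re}p_j<0,\qquad\frac\delta4\le|p_j|\le\frac4\delta.$$

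Here $\operatorname{rank}R_j\le1$ for $j\ge1$, and all $\|R_j\|$ are polynomially bounded in $\hat n/\delta$.

Fix $h<\theta'<\theta''<\min(\pi,\alpha\pi)$. For $\operatorname{Re}p\le0$, $p\ne0$, define

$$g_p(\lambda)=\frac1{\lambda^\beta-p}-\frac{\alpha p^{\alpha-1}}{\lambda-p^\alpha}\quad\text{if }\alpha|\arg p|\le\theta'',\qquad g_p(\lambda)=\frac1{\lambda^\beta-p}\quad\text{otherwise}.$$

In the first case, the subtraction removes the only pole in a sector slightly wider than $S_{\theta''}$. In the second case, $\lambda^\beta$ stays at a fixed angular distance from $p$ on $S_{\theta'}$. By compactness, the $g_p$ with $|p|=1$ satisfy the hypotheses of Lemma 7 in $S_{\theta'}$ uniformly, with exponent $\min(1,\beta)$.

Since $g_p(\lambda)=|p|^{-1}g_{p/|p|}(\lambda/|p|^\alpha)$, the function $R_0+\sum R_jg_{p_j}$ satisfies those hypotheses with a constant polynomial in $\hat n/\delta$. Lemma 7 approximates it on $\bar S$ within $\delta$, with degree $C\log^2(\hat n/\delta)$.

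Now add back the subtracted terms. Each has degree at most one, and its pole lies outside $\bar S$ because $|\arg p_j|>\pi/2$. Averaging with the conjugate reflection makes the result real and at most doubles the degree. ■

**Proof of Theorem 1**: The stabilizing controllers of (6) are the stable $\hat Q$, and the closed-loop map is

$$\begin{bmatrix}\hat T_1+\hat T_2\hat Q\hat T_3&\sigma\hat T_2\hat Q\\ \sigma\hat Q\hat T_3&\sigma^2\hat Q\end{bmatrix}.$$

Inserting the parameter of Lemma 8 gives $\hat\gamma_N\le\gamma_*+C\varepsilon+C\sigma\varepsilon^{-\nu}$. With $\varepsilon=\sigma^{1/(1+\nu)}$, we obtain $\hat\gamma_N\le\gamma_*+Ce^{-c\sqrt N}$.

Conversely, a solution of the LMIs gives $\hat Q$ of degree at most $\hat n$ with closed-loop norm below $\gamma$. The two diagonal blocks show that

$$\|\hat Q\|\le\gamma\sigma^{-2},\qquad\|T_1+T_2\hat QT_3\|\le\gamma+C(1+\gamma)\sigma.$$

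Apply Lemma 9 with $\delta=\sigma^{3/a}/2$, and then Lemma 2. The resulting order is $O(N)$, which proves (b). Letting $\gamma\downarrow\hat\gamma_N$ in (b) completes (a). The last claim follows by taking $N$ of order $\log^2(1/\varepsilon)$. ■

### 3.2. The sharp order for single-loop plants

Let $w$ and $u$ be scalar. The outputs $z$ and $y$ may be vectors.

**Assumption 1**: The closed-loop maps are exactly $vX$ with $X\in X_0+d\mathcal R$. Here $X_0,d\in\mathcal R$, and $v$ is a column over $\mathcal R$. The column $v$ has no zero on $\partial S$, and $d$ has none on $\partial S\setminus\{\infty\}$.

This covers (1) with scalar $q,w,y$ whenever the polynomial maps from $q$ to $y$ and from $q$ to $z$ do not vanish on the finite boundary of $S$.

Under Assumption 1, the least order realizing $vX$ is $\deg X+O(1)$. Indeed, $\deg T_K\le n+n_c$ gives one inequality. For the other, $v(X_0+dg)$ is realized by $Q_0+gQ_1$, with fixed rows $Q_0,Q_1$.

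The function $\Phi(r)=\|v(re^{\pm ih})\|^2$ is rational and positive on $[0,\infty]$. Let $W$ be the outer function on $S$ with $|W|^2=\Phi$ on the boundary and $W(1)>0$. It is continuous and nonzero on $\bar S$, and $\|vX\|=\|WX\|$.

Let $\ell$ be the number of zeros of $d$ in $S$. Let $\gamma_0$ be the minimum of $\|WX\|$ over $X\in H^\infty(S)$ that agree with $X_0$ at these zeros, counting multiplicities. Clearly $\gamma_*\ge\gamma_0$.

**Assumption 2**: $\gamma_0>0$. If $d(\infty)=0$, then also $\gamma_0>\|v(\infty)X_0(\infty)\|$.

By the Nevanlinna–Pick theorem (Garnett, 1981), the minimizer is unique and equals

$$f=\gamma_0B/W,$$

where $B$ is a real Blaschke product in $\zeta$ of degree less than $\ell$.

**Theorem 2**: Under Assumptions 1 and 2, $\gamma_*=\gamma_0$ and

$$\limsup_{\varepsilon\to0}\frac{n_c(\varepsilon)}{\log^2(1/\varepsilon)}\le c_\alpha:=\frac{\alpha}{2\pi^2(2-\alpha)}.\tag{7}$$

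The limit exists and equals $c_\alpha$ in each of the following cases:

- (i) $\beta$ is not an integer, $z$ is scalar, and $vf$ is not constant;
- (ii) $\beta$ is an integer, and the coefficients of $r^\beta$ at $0$ and of $r^{-\beta}$ at $\infty$ in the expansions of $\log\Phi$ are both nonzero.

We first describe $f$ at the corners. Expansions of this type are classical (Lehman, 1959).

**Lemma 10**: The function $f$ continues meromorphically to the Riemann surface of $\log\lambda$. It has finitely many poles in $|\arg\lambda|\le2\pi$ and is bounded there near $0$ and $\infty$. Its jump

$$J(t)=\frac{f(te^{-i\pi})-f(te^{i\pi})}{2\pi i}$$

equals $(\kappa_0+o(1))t^\beta$ as $t\to0$ and $(\kappa_\infty+o(1))t^{-\beta}$ as $t\to\infty$, uniformly for $|\arg t|\le\pi$. In cases (i) and (ii), $\kappa_0\kappa_\infty\ne0$.

**Proof**: For $r>0$ we have

$$f(re^{ih})f(re^{-ih})=\gamma_0^2/\Phi(r).\tag{8}$$

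Repeated reflection through (8) gives the continuation, with finitely many zeros and poles in each bounded range of arguments.

Write $\log\Phi=\sum\varphi_jr^j$ near $0$. Put

$$\Pi_j=\frac{\varphi_j\lambda^j}{2\cos jh}\quad\text{if }\cos jh\ne0,\qquad\Pi_j=-\frac{\varphi_j\lambda^j\log\lambda}{2h\sin jh}\quad\text{if }\cos jh=0.$$

In both cases $\Pi_j(re^{ih})+\Pi_j(re^{-ih})=\varphi_jr^j$. Fix an integer $j_1\ge3\beta$. Near $0$, set $\mathcal E=\log(\pm f/\gamma_0)+\sum_{j\le j_1}\Pi_j$, with the sign chosen so that $\pm f(0)>0$. By (8),

$$\mathcal E(re^{ih})+\mathcal E(re^{-ih})=O(|r|^{j_1+1}),\tag{9}$$

and the left side is analytic in $r$.

Thus, on the axis $s=iy$, the real part of $\mathcal E$ is $y^2$ times a $C^1$ function near $y=0$. Cut this real part off smoothly and subtract its Schwarz integral from $\mathcal E$. The difference extends analytically across the axis by reflection. In the Schwarz integral, expand

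$$\frac1{s-iy}=\frac iy+\frac s{y^2}-\frac{s^2}{y^2(s-iy)}.$$

The Cauchy integral of a compactly supported $C^1$ function is bounded, and $\mathcal E(0)=0$. Hence $\mathcal E=e_1s+O(|s|^2)$ in $\bar S$ near $0$. Relation (9) propagates this expansion to $|\arg\lambda|\le2\pi$.

Logarithms occur in $\Pi_j$ only when $j$ is an odd multiple of $\beta$. So, up to $O(|t|^{2\beta})$, the jump of $\log f$ is a nonzero multiple of $e_1t^\beta$ if $\beta\notin\mathbb N$, and of $\varphi_\beta t^\beta$ if $\beta\in\mathbb N$. Since $f(0)\ne0$, this gives the expansion of $J$ at $0$. The substitution $\lambda\to1/\lambda$ treats $\infty$, and case (ii) follows.

In case (i), $vf/\gamma_0$ is a nonconstant finite Blaschke product in $\zeta$. Its derivative at $\zeta=\pm1$ is nonzero, and $v$ is single-valued in $\lambda$. Thus $\kappa_0\kappa_\infty\neq0$. ■

**Proof of Theorem 2**: Write $L=\log(1/\varepsilon)$, $\xi=\log|\lambda|$ and $\omega=\pi-h$. Then $c_\alpha=1/(4\pi\omega\beta)$.

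Let $\pi_0$ be a real monic polynomial, with no zeros in $\bar S$, that cancels all poles of $f$ with $h<|\arg\lambda|<2\pi-h$. For an integer $m\ge0$, put

$$\varpi(\lambda)=\frac{\pi_0(\lambda)\lambda^m}{(\lambda-1)^{\deg\pi_0+2m}},\qquad J_1(t)=\varpi(-t)J(t).$$

The function $J_1$ is analytic for $|\arg t|<\omega$, and real for $t>0$.

*Step 1: a weighted approximation of $f$.* Fix $\omega'<\omega$ and a noninteger $b\in(0,\beta)$. Take $m=\lfloor b\rfloor$ and $b'=b-m$. Then

$$\varpi f=r_0+\int_{\mathbb R}J_1(e^x)\,\mathcal K(e^x,\lambda)\,dx,\qquad\mathcal K(t,\lambda)=\frac t{\lambda+t}-\frac t{1+t},\tag{10}$$

with $r_0$ real and rational. Indeed, the integral has the same jump as $\varpi f$ across the negative axis, and both are bounded near $0$ and $\infty$. Their difference therefore has no singularity other than a pole at $1$.

For $\lambda\in S$ and $t=e^{x+iy}$ with $|y|\le\omega'$,

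$$|J_1(t)|\le Ce^{-(\beta+m)|x|},\qquad|\mathcal K(t,\lambda)|\le C\min(1,e^{|\xi|-|x|}).$$

Divide $\{|x|\le L/(\beta+b)\}$ into $\lceil L^{1/4}\rceil$ equal intervals $I_i$. Put

$$\chi_i(x)=\frac1{\sqrt\pi}\int_{I_i}e^{-(x-x')^2}dx',\qquad\nu_i=1+\max_{x\in I_i}\frac{L-(\beta+b)|x|}{2\pi\omega'}.$$

Let $\delta_i(x)=\operatorname{dist}(x,I_i)$. On the strip, $|\chi_i(x+iy)|\le Ce^{-\delta_i(x)^2}$. With $m_\varepsilon(x)=\min(1,\varepsilon e^{(\beta+b)|x|})$, it follows that

$$\sum_ie^{-2\pi\omega'\nu_i}e^{-\delta_i(x)^2}\le Cm_\varepsilon(x),\qquad0\le1-\sum_i\chi_i(x)\le Cm_\varepsilon(x).$$

In (10), discard the part of the integral weighted by $1-\sum\chi_i$. Apply Lemma 6, with $\nu=\nu_i$, to the part weighted by $\chi_i$. Then drop the nodes with $\delta_i>L^{2/3}$, which costs $O(L^{1/4}e^{-L^{4/3}})=O(\varepsilon)$. Since $0<b'<1$, the total error is at most

$$C\varepsilon+C\int m_\varepsilon(x)e^{-(\beta+m)|x|}\min(1,e^{|\xi|-|x|})\,dx\le C\min(1,\varepsilon e^{b'|\xi|}).$$

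Each node contributes one pole, and there are at most $\sum_i\big(\nu_i(|I_i|+2L^{2/3})+1\big)$ nodes. Dividing by $\varpi$, we obtain a real rational $R$ with

$$\deg R\le\frac{(1+o(1))L^2}{2\pi\omega'(\beta+b)},\qquad|R-f|\le Ce^{m|\xi|}\min(1,\varepsilon e^{b'|\xi|})\quad\text{on }S.\tag{11}$$

*Step 2: absorbing the error.* The error in (11) is large near the corners. We remove it with a multiplier of degree $O(L)$, built from a recursive product of the type used by Oustaloup et al. (2000).

For a small fixed $\eta>0$, let $j_0$ be the least integer for which $\Lambda=e^{j_0\eta}$ satisfies $\Lambda^{b'}\ge\varepsilon^{-2}$. Put

$$\psi(\lambda)=(1+\lambda)^m\prod_{j=0}^{j_0-1}\frac{1+\lambda e^{-j\eta}}{1+\lambda e^{-(j+b')\eta}}.$$

The function $l(x)=\log(1+\lambda e^{-x})$ satisfies $\int|l''|\le C$, uniformly for $\lambda\in S$. Replacing $l((j+b')\eta)$ by its linear interpolant between $j\eta$ and $(j+1)\eta$, and telescoping, gives

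$$\log\psi=m\log(1+\lambda)+b'\log\frac{1+\lambda}{1+\lambda/\Lambda}+O(\eta).$$

Since $bh<\pi/2$, we can fix $\eta$ so that $|\arg\psi|\le bh+C\eta<\pi/2$ on $S$. Then $g=C_1\varepsilon(\psi(\lambda)+\psi(1/\lambda))$ satisfies

$$\operatorname{Re}g\ge cC_1\varepsilon e^{m|\xi|}\min(e^{|\xi|},\Lambda)^{b'}.$$

By (11), a large fixed $C_1$ ensures $|W||R-f|\le\gamma_0\operatorname{Re}g$. Hence $Y=R/(1+g)$ obeys

$$|WY|\le\gamma_0\frac{1+\operatorname{Re}g}{|1+g|}\le\gamma_0.$$

Thus $Y\in\mathcal R$ and $\deg Y\le\deg R+O(L)$. Moreover, $Y=f+O(\varepsilon)$ on compact subsets of $S$, and $Y=O(\varepsilon)$ for $|\lambda|\ge\Lambda$.

*Step 3: restoring the interpolation conditions.* Suppose $d$ vanishes to order $\mu>0$ at $\infty$. Choose $\tau>0$ with $(1+\tau)|WX_0|(\infty)<\gamma_0$.

There is a fixed $e\in\mathcal R$ with $e(0)=0$, $\|e\|\le1+\tau$, and $1-e=O(\lambda^{-\mu})$ at $\infty$. To construct it, use Mergelyan's theorem to approximate $\lambda^b/(1+\lambda^b)$, which has norm one, by $e_0\in\mathcal R$ with the same values at $0$ and $\infty$. Then set $1-e=(1-e_0)(1+\lambda/\Lambda_0)^{-\mu}$ with $\Lambda_0$ large.

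Put $e_\varepsilon(\lambda)=e(\varepsilon\lambda/\Lambda)$, and replace $Y$ by $(1-e_\varepsilon)Y+e_\varepsilon X_0$. For $|\lambda|\le\Lambda$, this changes $Y$ by $O(\varepsilon)$. For $|\lambda|\ge\Lambda$ and small $\varepsilon$, the new function satisfies $|WY|\le C\varepsilon+(1+\tau)|WX_0|\le\gamma_0$. It also agrees with $X_0$ to order $\mu$ at $\infty$. If $d(\infty)\ne0$, skip this replacement and put $\mu=0$.

The interior interpolation conditions now hold up to $O(\varepsilon)$. Correct them exactly by adding $p(\lambda)/(1+\lambda)^{\ell+\mu}$, where $\deg p<\ell$ and $p$ has real coefficients of size $O(\varepsilon)$. We obtain $X\in X_0+d\mathcal R$ with

$$\|WX\|\le\gamma_0+C\varepsilon,\qquad\deg X\le\deg R+O(L).$$

Hence $\gamma_*=\gamma_0$. Letting $b\uparrow\beta$ and $\omega'\uparrow\omega$ in (11) proves (7).

*Step 4: near-optimal maps are close to $f$ inside $S$.* Let $X\in X_0+d\mathcal R$ satisfy $\|WX\|\le\gamma_0+\varepsilon$. Then $G=WX/(\gamma_0+\varepsilon)$ is bounded by one, and its data at the $\ell$ nodes are within $O(\varepsilon)$ of those of $B$. We claim that, whenever $\deg B<\ell$, these two properties imply

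$$|G-B|\le C\varepsilon/(1-|\zeta|).$$

We use induction on $\deg B$. If $B$ is constant, then $1-\bar BG$ has nonnegative real part and is $O(\varepsilon)$ at a node. The Herglotz representation gives the claim.

Otherwise $|B(\zeta_1)|<1$ at the first node $\zeta_1$. Apply to both $G$ and $B$ the Schur step

$$G\mapsto G_1=\frac{G-G(\zeta_1)}{1-\overline{G(\zeta_1)}G}\cdot\frac{1-\bar\zeta_1\zeta}{\zeta-\zeta_1}.$$

This lowers $\deg B$ and $\ell$ by one, and the remaining data still agree within $O(\varepsilon)$. The inverse step is Lipschitz in $G(\zeta_1)$ and $G_1(\zeta)$, because $|G(\zeta_1)|$ stays away from one. The claim follows.

In particular, for fixed $0<h'<h$,

$$|X-f|\le C\varepsilon e^{\beta|\xi|}\qquad\text{on }\arg\lambda=\pm h'.\tag{12}$$

*Step 5: counting poles.* Assume $\kappa_0\kappa_\infty\ne0$. Now take $m=0$ and $\omega'=\pi-h'$. Parametrize the complement of $\bar S_{h'}$ by $\lambda=-e^x$, $|\operatorname{Im}x|<\omega'$. Let $x_j$ be the points corresponding to the poles of $X$, with multiplicity. Define

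$$\mathcal B(x)=\prod_j\frac{e^{\pi x/2\omega'}-e^{\pi x_j/2\omega'}}{e^{\pi x/2\omega'}+e^{\pi\bar x_j/2\omega'}}.$$

It is unimodular on the edges of the strip. It is real on $\mathbb R$, because $X$ is real.

For each factor, minus the logarithm of its modulus is a Green function of the strip. Its integral over $\mathbb R$ equals $\pi(\omega'-|\operatorname{Im}x_j|)$. Therefore

$$\int_{\mathbb R}\log(1/\mathcal B^2)\,dx\le2\pi\omega'\deg X.\tag{13}$$

By Lemma 10, $J_1(e^x)$ has finitely many real zeros. Fix a nonzero real polynomial $\pi_1$ with $\pi_1(x)J_1(e^x)\ge0$ on $\mathbb R$. For real $y$, let

$$H(x)=\mathcal B(x)^2\pi_1(x)e^{-(x-y)^2}.$$

The function $\varpi XH$ has no poles in the strip, while $\varpi f$ jumps by $2\pi iJ_1$ across $\mathbb R$. Apply Cauchy's theorem to $\varpi(f-X)H$ in the upper and lower halves of the strip, and subtract. With (12), this gives

$$\int_{\mathbb R}J_1(e^x)H(x)\,dx\le C\varepsilon(1+|y|)^Ce^{\beta|y|}.$$

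The integrand is nonnegative. For $|y|\ge y_0$, with $y_0$ fixed, it is at least $ce^{-\beta|y|}\mathcal B^2$ on $[y,y+1]$. Jensen's inequality now yields

$$\int_y^{y+1}\log(1/\mathcal B^2)\,dx\ge L-2\beta|y|-C\log L,\qquad y_0\le|y|\le\frac L{2\beta}.$$

Sum over the integers $y$ in this range and use (13):

$$2\pi\omega'\deg X\ge\frac{L^2}{2\beta}-O(L\log L).$$

Letting $h'\uparrow h$ gives $\liminf n_c(\varepsilon)/L^2\ge c_\alpha$. ■

**Remark 1**: The proof gives the limit $c_\alpha$ whenever $\kappa_0\kappa_\infty\ne0$. In that case, the radius lost by restricting the order to $n_c$ is

$$\exp\Big(-\big(\pi\sqrt{2(2-\alpha)/\alpha}+o(1)\big)\sqrt{n_c}\Big).$$

**Remark 2**: Approximating $f$ uniformly at both corners, at the rate that Xiang et al. (2026) obtain for $\lambda^\beta$, would use about $2c_\alpha L^2$ poles. Step 2 saves half of them.

**Corollary 1**: For every $\alpha\in(0,2)\setminus\{1\}$, the relation $n_c(\varepsilon)\sim c_\alpha\log^2(1/\varepsilon)$ holds for some plant (1) with two pseudo-states, and for some plant (2) with $y=x$. Hence the growth rate in Theorem 1 cannot be improved. No synthesis condition that returns controllers of order bounded in terms of the plant alone can be both necessary and sufficient.

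**Proof**: Examples 1–3 below satisfy the hypotheses of Theorem 2. ■

## 4. Examples

The examples are solved analytically. All nominal plants are stable, so Lemma 2 applies with $K_1=0$ and $K_2=0$.

### 4.1. Example 1 for the case of noninteger $1/\alpha$

Consider the following equation, whose leading coefficient is uncertain:

$$(1+\Xi)D^{2\alpha}q+(2+\Xi)D^\alpha q+(1-6\Xi)q=u,\qquad y=D^\alpha q-q.$$

Assumption 1 holds with

$$v=\frac{(\lambda-2)(\lambda+3)}{(\lambda+1)^2},\qquad X_0=1,\qquad d=\frac{\lambda-1}{(\lambda+1)^2}.$$

The function $vX$ must equal $-1$ at $s=1$ and $0$ at $s=2^\beta$. The Schwarz–Pick lemma gives

$$\gamma_0=\frac{2^\beta+1}{2^\beta-1}>1=|v(\infty)X_0(\infty)|.$$

So Assumption 2 holds. The function $vf$ is not constant, and case (i) applies. Table 1 evaluates the formulas at the three fractional orders used by Badri et al. (2019).

Table 1. Optimal radius and order constant for Example 1.

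| $\alpha$ | $1/\gamma_*$ | $c_\alpha$ |
|---|---|---|
| 0.65 | 0.4878 | 0.0244 |
| 1.25 | 0.2704 | 0.0844 |
| 1.5 | 0.2270 | 0.1520 |

### 4.2. Example 2 for the case $1/\alpha=2,3,\dots$

For $0<t<1$ and $\Xi=[\Xi_1\ \Xi_2]$, consider

$$D^{2\alpha}q+(2+\Xi_1)D^\alpha q+\big(1+t\Xi_1+\sqrt{1-t^2}\,\Xi_2\big)q=u,\qquad y=D^\alpha q-q.$$

Here

$$v=\frac1{\lambda+1}\begin{bmatrix}\lambda+t\\ \sqrt{1-t^2}\end{bmatrix},\qquad X_0=\frac1{\lambda+1},\qquad d=\frac{\lambda-1}{(\lambda+1)^3}.$$

Since $\gamma_0=W(1)/2>0$ and $X_0(\infty)=0$, both assumptions hold. With $\cos\vartheta=t\cos h$,

$$\Phi(r)=\frac{r^2+2r\cos\vartheta+1}{r^2+2r\cos h+1}=\Phi(1/r).$$

Because $\cos\beta h=0$, both coefficients in case (ii) equal $2(-1)^{\beta+1}\cos(\beta\vartheta)/\beta$. As $\cos h\ne0$, this is nonzero for all but finitely many $t$.

### 4.3. Example 3 for full pseudo-state measurement

Let $D^\alpha x_1=-x_1+w$, and let

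$$z=v(\lambda)\Big[x_1+\frac{(\lambda-1)(\lambda-2)}{(\lambda+1)^2}\,u\Big].$$

Take $v=1$ if $1/\alpha$ is not an integer, and otherwise take $v$ from Example 2. Realize the filters by further stable pseudo-states driven by $x_1$ and $u$, and let $y=x$.

The entries of $T_3$ generate the ideal $(\lambda+1)^{-1}\mathcal R$. So Assumption 1 holds with

$$X_0=\frac1{\lambda+1},\qquad d=\frac{(\lambda-1)(\lambda-2)}{(\lambda+1)^3}.$$

Assumption 2 holds because $X_0(1)\ne0=X_0(\infty)$. If $v=1$, then $f(1)\ne f(2)$, and case (i) applies. Otherwise case (ii) applies, as in Example 2.

Thus, for every $\alpha\ne1$, dynamic pseudo-state feedback can strictly outperform every static gain, and even every controller whose order is below a prescribed bound.

## 5. Conclusion

For stabilizable and detectable commensurate fractional-order plants, LMIs of size $O(\log^2(1/\varepsilon))$ determine the optimal $H_\infty$ norm within $\varepsilon$. They also produce a controller whose order has the same growth. For nondegenerate single-loop plants, the least order is asymptotically $\frac{\alpha}{2\pi^2(2-\alpha)}\log^2(1/\varepsilon)$. Controller dynamics therefore do improve robustness, as Badri et al. (2019) expected, and for $\alpha\neq1$ the gain need not stop at any finite order. The leading constant for general multivariable plants, and the corresponding law for structured real parameters, are not determined here.
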